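\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Wsp{\mathcal{W}}
\def\epsres{\epsilon_{res}}
\def\dcut{d_{cut}}
\def\dsig{d_{sig}}
\def\clip{\mathrm{clip}}

\title{The Embedding Dimension Needed to Distinguish Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep graph convolutional network (GCN) can assign nearly the same embedding vector to samples from two graphons that are far apart in cut distance. We ask how much of this failure is due to the architecture and how much is forced by the length of the vector. We show that every continuous representation with $d$ real coordinates identifies two graphons at cut distance $\Omega(1/\sqrt{\log d})$, and we construct one that identifies no pair at distance greater than $O(1/\sqrt{\log d})$. For stochastic block models with $k$ blocks, the optimal distance is $\Theta((\log d+d/k)^{-1/2})$ until $d$ reaches order $k^2$, and it is zero for $d\ge k^2+3k$. A representation whose output may remain random on large graphs can be exponentially shorter: $\Theta(\epsilon^{-2})$ bits of resolution are necessary and sufficient to distinguish all pairs at cut distance $\epsilon$ from one sample. The lower bounds use a rigid family of block models and the Borsuk--Ulam theorem. The upper bounds use a spectral filter followed by moment pooling.
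\end{abstract}

\section{Introduction}

A graph representation turns a graph into a vector in $\R^d$, which is then passed to a classifier. Often the same vector must serve for tasks that were unknown when the representation was chosen. One therefore wants to know which differences between graph distributions it is guaranteed to preserve. Magner, Baranwal and Hero~\cite{MBH} studied this for deep GCNs~\cite{KW}, by testing between two graphons on the basis of a perturbed embedding vector. They found that the output of their networks is governed by the normalized degree function. Graphons that share this function form an \emph{exceptional pair}, and such a pair can be at constant cut distance. Their analysis fixes $d$ to be the number of vertices $n$ and leaves the role of $d$ open.

Other architectures separate these particular pairs, but they may have exceptional pairs of their own. This leads to a question about the vector itself: \emph{among all representations with $d$ coordinates, how close together can the exceptional pairs be made?} We answer it up to absolute constants, for general graphons and for stochastic block models. We also answer the corresponding question for randomized representations observed at finite resolution.

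\subsection{Prior Work}

The graphons that particular architectures and statistics can separate have been studied for networks with node identifiers~\cite{KBV}, message passing networks~\cite{Boker}, higher-order networks~\cite{HJ} and tree counts~\cite{Dan}. These results do not optimize over all representations of a given dimension. For inputs of a fixed size, separating invariants of low dimension are constructed in~\cite{DG}. The Borsuk--Ulam theorem is a classical source of lower bounds for continuous encoders~\cite{DHM}, and it was applied to representations of sets in~\cite{Wagstaff}.

The best general upper bound that we know of in the literature comes from the inverse counting lemma~\cite{BCLSV},~\cite[Lemma 10.32]{Lovasz}. The densities of all $v$-vertex graphs determine a graphon up to cut distance $O(1/\sqrt{\log v})$, which is $O(1/\sqrt{\log\log d})$ in terms of their number $d$. Weak regularity partitions with error $\epsilon$ need only $2^{\Theta(\epsilon^{-2})}$ parts~\cite{FK,CF}, but their construction involves discontinuous choices.

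The work closest to our lower bounds is that of Klopp and Verzelen~\cite{KV}, who found minimax estimation rates in cut distance. They built packings from block models with a random sign matrix between a side with many blocks and a side with few. We use block models of the same shape. Our upper bounds begin with the spectral truncation studied by Szegedy~\cite{Szegedy} and use a standard expansion of Gaussian mixtures in moments~\cite{BNR,WY}. The results at finite resolution borrow the ideas of identification codes~\cite{AD}, channel resolvability~\cite{HV}, polynomial fingerprints~\cite{KN} and randomly shifted rounding~\cite{SZ}.

\subsection{Our Contributions}

Theorem~\ref{thm:exceptional} shows that every continuous representation has an exceptional pair at cut distance $\Omega(1/\sqrt{\log d})$. Theorem~\ref{thm:error} drops continuity and allows randomness and dependence on vertex labels. If the output carries $b$ bits of resolution, then some pair at cut distance $\Omega(1/\sqrt b)$ has error probability close to $1/2$. This holds however large the sample graph is.

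We then show that both bounds are attained. Theorem~\ref{thm:continuous} separates all pairs at cut distance $\epsilon$ with $2^{O(\epsilon^{-2})}$ continuous coordinates, and its test needs only $2^{O(\epsilon^{-2})}$ vertices. Theorem~\ref{thm:bits} does the same with a random output of $O(\epsilon^{-2})$ bits. Finally, Theorem~\ref{thm:sbm} gives the optimal distance for $k$-block models. It decays logarithmically in $d$ up to $d\approx k\log k$ and polynomially afterwards.

\subsubsection{Relations between the two pairs of bounds}

The exponential gap has a simple explanation. The law of a $b$-bit output is a vector with $2^b$ coordinates that depends continuously on the graphon, and Theorem~\ref{thm:exceptional} constrains that vector. Theorem~\ref{thm:bits} shows that one draw from a well-chosen law is enough for testing.

The bounds for continuous representations are not statements about covering numbers. One real coordinate can separate any finite set of graphons, so the lower bound needs a topological argument. In the other direction, an $\epsilon$-net of the space of graphons has doubly exponential size, so recording the distance to each of its points is too expensive.

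\section{Notation and Model}

\subsection{Asymptotic notation and norms}

The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $\clip(t)=\max\{-1,\min\{1,t\}\}$. The norm $\|\cdot\|_2$ is the Euclidean norm of the entries of a vector, matrix or tensor, the $L^2$ norm of a function, or the Hilbert--Schmidt norm of an operator. The norm $\|\cdot\|_{op}$ is the operator norm between Hilbert spaces.

\subsection{Graph Representations}

A \emph{representation} of dimension $d$ is a map $\Phi$ from graphs on $[n]$ to $\R^d$. It may use the vertex labels, and it may be randomized, provided that its output is integrable. We call $\hat H=\Phi(G)$ the embedding vector. The $K$-layer GCN of~\cite{MBH} is the example
\begin{align}
\hat M^{(\ell)}=\sigma(\hat A\hat M^{(\ell-1)}W^{(\ell-1)}),\qquad \hat H=\tfrac1n\mathbf 1^T\hat M^{(K)},
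\label{eq:gcn}
\end{align}
where $\hat A$ is the random walk matrix of $G$, $\hat M^{(0)}\in\R^{n\times d}$ and $W^{(\ell)}\in\R^{d\times d}$ are parameters, and $\sigma$ acts entrywise.

\subsection{Graphons}

A kernel is a bounded symmetric measurable function on $[0,1]^2$, and a graphon is a kernel with values in $[0,1]$. The degree function of $W$ is $x\mapsto\int W(x,y)\,dy$. To draw $G\sim W$, take independent uniform points $x_1,\dots,x_n$ and join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. We identify a graph with the step graphon of its adjacency matrix on $n$ equal intervals.

The cut norm of a kernel is $\|K\|_{cut}=\sup_{S,S'}|\int_{S\times S'}K|$. The cut distance $\dcut(W,W')$ is the infimum of $\|W-W'\|_{cut}$ over rearrangements of $W'$ by measure-preserving bijections. Equivalently, it is the infimum of the cut norm of $W(x,y)-W'(x',y')$ over all couplings $(x,x')$ of two uniform points~\cite{Janson}. Let $T_K$ be the integral operator of $K$. We use the following facts from~\cite[Section 8.2]{Lovasz}:
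\begin{align}
\|K\|_{cut}\le\|T_K\|_{op},\qquad
\Big|\iint K(x,y)g(x)h(y)\,dx\,dy\Big|\le4\|K\|_{cut}\quad\text{if }|g|,|h|\le1,
\label{eq:cut1}
\end{align}
\begin{align}
\|T_K\|_{op}^4\le\operatorname{tr}T_K^4\le4\|K\|_{cut}\quad\text{if }|K|\le1.
\label{eq:cut2}
\end{align}

Let $\Wsp$ be the metric space of graphons, with graphons at distance zero identified. Let $\Wsp_k$ be the compact subset of \emph{block models} with at most $k$ blocks, that is, step graphons with at most $k$ steps of arbitrary sizes. We put $\Wsp_\infty=\Wsp$ and $d/\infty=0$.

\subsection{Main Hypothesis Testing Problem}

We use the testing problem of~\cite{MBH}. For a uniform bit $B$, a graph $G\sim W_B$ is drawn. The observer receives $H$, which is $\Phi(G)$ plus independent uniform noise on $[-\epsres,\epsres]$ in each coordinate, and must guess $B$. The least probability of error is
\begin{align}
P_e(W_0,W_1)=\tfrac12\big(1-d_{TV}(H_0,H_1)\big),
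\end{align}
where $H_0,H_1$ are the observations under the two hypotheses and $d_{TV}$ is the total variation distance between their laws. The perturbations of two fixed vectors $h,h'$ are at total variation distance at most
\begin{align}
\|h-h'\|_1/(2\epsres).
\label{eq:shift}
\end{align}

Throughout, \emph{the representation is chosen before the pair}, while the test may depend on the pair. If the representation could also depend on the pair, one subgraph density would suffice.

\section{Main Results}

\subsection{Notation and definitions}

\begin{definition}
A \emph{continuous representation} is a continuous map $\Phi:\Wsp\to\R^d$. Two graphons form a \emph{$\Phi$-exceptional pair} if $\Phi(W_0)=\Phi(W_1)$. We define
\begin{align}
\omega(d,k)=\inf_\Phi\ \sup\{\dcut(W_0,W_1):W_0,W_1\in\Wsp_k,\ \Phi(W_0)=\Phi(W_1)\},
\end{align}
where $\Phi$ ranges over continuous representations of dimension $d$.
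\end{definition}

Examples include vectors of subgraph densities and the message passing networks of~\cite{Boker}. Samples converge to their graphon in cut distance~\cite{Lovasz}. Hence a $\Phi$-exceptional pair has $P_e\to1/2$ as $n\to\infty$, for every fixed $\epsres>0$.

\begin{definition}
If a representation takes values in $[-R,R]^d$, where $R\ge\epsres$, its \emph{bit budget} is
$b=d\log_2(1+R/\epsres)$.
\end{definition}

\subsection{Statement of results}

\begin{theorem}[Exceptional pairs are unavoidable]
\label{thm:exceptional}
Let $k\in\mathbb N\cup\{\infty\}$ and $1\le d\le ck^2$.

(a) Every continuous representation of dimension $d$ has an exceptional pair $W_0,W_1\in\Wsp_k$ with
\begin{align}
\dcut(W_0,W_1)\ge\frac{c}{\sqrt{\log(2d)+d/k}}.
\label{eq:lower}
\end{align}

(b) For every $n$ and every representation of dimension $d$, some pair in $\Wsp_k$ satisfying~\eqref{eq:lower} has equal expected embedding vectors. For this pair,
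\[
P_e(W_0,W_1)\ge\frac12-\frac{\sup_W\E_W\|\hat H-\E_W\hat H\|_1}{2\epsres}.
\]

In both parts, $W_0$ and $W_1$ can be taken to have at most $Cd$ blocks, values in $[1/4,3/4]$, and the same degree function.
\end{theorem}

The output of a GCN with one-hot initial features need not concentrate, because it depends on the latent positions of individual vertices. The next theorem covers such representations.

\begin{theorem}[Probability of error lower bound]
\label{thm:error}
Let $0<\eta<1/2$. For every $n$ and every representation with bit budget $b$, there are block models $W_0,W_1$, with values in $[1/4,3/4]$ and the same degree function, such that
\[
\dcut(W_0,W_1)\ge\frac{c}{\sqrt{b+\log(1/\eta)}}\qquad\text{and}\qquad P_e(W_0,W_1)\ge\frac12-\eta.
\]
\end{theorem}

\begin{remark}
Suppose that $|\sigma(t)|\le|t|$ in~\eqref{eq:gcn}, and that the product of the maximum absolute column sums of $\hat M^{(0)},W^{(0)},\dots,W^{(K-1)}$ is at most $a$, as in the norm constraint of~\cite{MBH}. Then $\|\hat H\|_\infty$ is at most $a$ divided by the minimum degree. For graphons bounded below by $1/4$, truncating the output at $5a/n$ therefore changes it with probability $e^{-\Omega(n)}$. Up to that error, Theorem~\ref{thm:error} applies at every depth with $b=d\log_2(2+5a/(n\epsres))$.
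\end{remark}

We turn to the matching constructions. For $0<\epsilon\le1$, put $\Gamma=\lceil\exp(C_1/\epsilon^2)\rceil$, where $C_1$ is a sufficiently large absolute constant.

\begin{theorem}[Distinguishability by a continuous representation]
\label{thm:continuous}
There is a continuous representation $\Phi:\Wsp\to[-1,1]^\Gamma$ such that
\begin{align}
\|\Phi(W_0)-\Phi(W_1)\|_\infty&\ge1/\Gamma&&\text{whenever }\dcut(W_0,W_1)\ge\epsilon,\label{eq:margin}\\
\E_{G\sim W}\|\Phi(G)-\Phi(W)\|_\infty&\le\Gamma n^{-1/12}&&\text{for all }W\text{ and }n.\label{eq:sampling}
\end{align}
If $\epsres\le1/(4\Gamma)$, then every pair at cut distance at least $\epsilon$ has $P_e\le4\Gamma^2n^{-1/12}$.
\end{theorem}

The construction applies a spectral filter of the adjacency matrix to one-hot features. It pools the first $O(\epsilon^{-2})$ moments of the resulting node embeddings, where~\eqref{eq:gcn} pools only the mean. It ends with a rotation-invariant readout that does not depend on $n$.

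\begin{remark}
\label{rem:regime}
The regime of~\cite{MBH} has $d=n$, entries of order $1/n$, and $\epsres=1/n$. For large $n$, choose $\epsilon=C/\sqrt{\log n}$ so that $\Gamma\le n^{1/30}$. Replace each coordinate $y$ of $\Phi$ by the numbers $\frac2n\clip(4\Gamma y-j)$, for integers $|j|\le4\Gamma$. This uses fewer than $n$ coordinates. The margin in~\eqref{eq:margin} becomes $4/n$, and the error in~\eqref{eq:sampling} becomes $o(1/n)$. Thus, in that regime, one representation distinguishes every pair at cut distance at least $C/\sqrt{\log n}$ with error probability $o(1)$.
\end{remark}

\begin{theorem}[Distinguishability with few bits]
\label{thm:bits}
Let $0<\epsilon\le1$ and $0<\eta<1/2$. Suppose that $d$ and $R\ge\epsres$ give a bit budget $b\ge C(\epsilon^{-2}+\log(1/\eta))$, and that $n\ge(\Gamma/\eta)^C$. Then there is a randomized representation with values in $[-R,R]^d$ for which $P_e(W_0,W_1)\le\eta$ whenever $\dcut(W_0,W_1)\ge\epsilon$.
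\end{theorem}

Our last result determines $\omega(d,k)$.

\begin{theorem}[Optimal distance for graphons and block models]
\label{thm:sbm}
For $k\in\mathbb N\cup\{\infty\}$ and $1\le d\le ck^2$,
\[
\frac{c}{\sqrt{\log(2d)+d/k}}\le\omega(d,k)\le\frac{C}{\sqrt{\log(2d)+d/k}}.
\]
The upper bound holds for all $d$, and $\omega(d,k)=0$ for $d\ge k^2+3k$.
\end{theorem}

In particular, the least dimension of a continuous representation with no exceptional pair at cut distance $\epsilon$ or more is $2^{\Theta(\epsilon^{-2})}$ as $\epsilon\to0$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:exceptional}}

We first build a cube of block models that remain far apart under every rearrangement. We then map a sphere into this cube.

For $X\in[-2,2]^{r\times m}$, define a block model $W[X]$ as follows. Split the left half of $[0,1]$ into $2r$ equal blocks $\alpha=(i,s)\in[r]\times\{\pm1\}$, and the right half into $2m$ equal blocks $\beta=(j,t)\in[m]\times\{\pm1\}$. Write $X(\alpha,\beta)=stX_{ij}$. The graphon equals $1/4$ within the left half, $3/4$ within the right half, and $1/2+X(\alpha,\beta)/8$ between blocks $\alpha$ and $\beta$. For every $X$, its degree function is $3/8$ on the left and $5/8$ on the right. Put
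\[
\rho(X,X')=\min_{P,Q}\frac{\|X-PX'Q^T\|_2^2}{rm},
\]
where $P$ and $Q$ range over signed permutation matrices.

\begin{lemma}[From Euclidean distance to cut distance]
\label{lem:cut}
We have $\dcut(W[X],W[X'])\ge c\,\rho(X,X')/\sqrt m$.
\end{lemma}

\begin{proof}
A rearrangement induces a coupling $\mu$ of the blocks of the two graphons. Let $\delta$ be the cut norm of their difference under $\mu$. Let $a$ be the mass of the pairs whose first block is on the right and whose second is on the left. The opposite mismatch also has mass $a$. Integrating the difference over the first set of pairs times the whole space gives $a(5/8-3/8)\le\delta$.

Recouple the mismatched mass so that left blocks are paired with left blocks, and right with right. The new coupling $\mu'$ satisfies $\|\mu-\mu'\|_1\le4a$. The difference of the graphons is bounded by $1/2$, so its cut norm under $\mu'$ is at most $\delta+4a\le17\delta$.

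Draw $(\alpha,\alpha')$ and $(\beta,\beta')$ independently from $\mu'$, conditioned on the left and right halves respectively. Put $\Delta=X(\alpha,\beta)-X'(\alpha',\beta')$. By~\eqref{eq:cut1},
\begin{align}
|\E[\Delta\,g(\alpha,\alpha')h(\beta,\beta')]|\le C\delta\qquad\text{whenever }|g|,|h|\le1.
\label{eq:test}
\end{align}
Define $v=v(\alpha,\alpha')\in\R^m$ by
\[
v_j=\E\big[\Delta\,t(\beta)\mathbf 1\{j(\beta)=j\}\mid\alpha,\alpha'\big].
\]
For $\xi\in\{\pm1\}^m$, use $h=t(\beta)\xi_{j(\beta)}$ and $g=\operatorname{sign}\langle\xi,v\rangle$ in~\eqref{eq:test}. This gives $\E|\langle\xi,v\rangle|\le C\delta$. Averaging over $\xi$ and applying Khintchine's inequality, we get $\E\|v\|_2\le C\delta$. Each row of $X$ has norm at most $2\sqrt m$, so
\[
|\E[\Delta\,X(\alpha,\beta)]|=\Big|\E\Big[s(\alpha)\sum_jX_{i(\alpha)j}v_j\Big]\Big|\le C\sqrt m\,\delta.
\]
The same argument applies with $X'(\alpha',\beta')$ in place of $X(\alpha,\beta)$. Subtracting gives $\E\Delta^2\le C\sqrt m\,\delta$.

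It remains to show that $\E\Delta^2\ge\rho(X,X')$. We have
\[
rm\,\E\Delta^2=\|X\|_2^2+\|X'\|_2^2-2\langle X,\bar PX'\bar Q^T\rangle,
\]
where $\bar P_{ii'}=r\,\E[s(\alpha)s(\alpha')\mathbf 1\{i(\alpha)=i,\ i(\alpha')=i'\}]$ and $\bar Q$ is defined likewise from $(\beta,\beta')$. The absolute values of the entries of $\bar P$ are dominated by a doubly stochastic matrix. By Birkhoff's theorem, that matrix is the mean of a random permutation matrix. Giving the entries independent signs with suitable means shows that $\bar P$ is the mean of a random signed permutation matrix $P$. Choose $Q$ in the same way, independently of $P$. Then $rm\,\E\Delta^2=\E\|X-PX'Q^T\|_2^2\ge rm\,\rho(X,X')$.
\end{proof}

\begin{lemma}[A rigid cube of block models]
\label{lem:cube}
Let $400\log(2r)\le m\le r$ and $N=rm$. There is a matrix $\Sigma\in\{\pm1\}^{r\times m}$ such that the graphons $W_Y=W[\Sigma+Y/2]$, for $Y\in[-1,1]^{r\times m}$, satisfy
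\[
\dcut(W_Y,W_{Y'})\ge c/\sqrt m
\]
whenever $|Y_e-Y'_e|\ge1$ for at least $N/4$ cells $e$.
\end{lemma}

\begin{proof}
A pair $(P,Q)$ acts by $(PXQ^T)_e=s_eX_{\pi(e)}$, for a permutation $\pi$ of the cells and signs $s_e$. Say that $e$ is \emph{moved} if $\pi(e)\ne e$ or $s_e=-1$.

Choose $\Sigma$ uniformly at random, and fix a pair that moves more than $N/8$ cells. We can select at least $N/24$ moved cells for which the sets $\{e,\pi(e)\}$ are disjoint: take $\lfloor l/2\rfloor$ cells from each cycle of length $l\ge2$, and every moved fixed point. For the selected cells, the events $\Sigma_e\ne s_e\Sigma_{\pi(e)}$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, at least $N/96$ of them occur, except with probability $e^{-N/192}$. There are at most $(2r)^{2r}\le e^{N/200}$ pairs $(P,Q)$. We may therefore fix one $\Sigma$ for which this holds for every pair that moves more than $N/8$ cells.

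Let $X=\Sigma+Y/2$ and $X'=\Sigma+Y'/2$. If $(P,Q)$ moves more than $N/8$ cells, then at least $N/96$ entries of $X-PX'Q^T$ have absolute value at least $2-1=1$. Otherwise at least $N/8$ unmoved cells have $|Y_e-Y'_e|\ge1$, and the corresponding entries have absolute value at least $1/2$. Thus $\rho(X,X')\ge1/96$, and Lemma~\ref{lem:cut} applies.
\end{proof}

We now prove the theorem. Fix an integer $r_0$ such that $\lceil400\log(2r)\rceil\le r$ for all $r\ge r_0$. For small enough $c$, the hypothesis $1\le d\le ck^2$ gives $k\ge4r_0$ and $d\le k^2/128$. Set
\[
r=\min\{\lfloor k/4\rfloor,\ \max\{d,r_0\}\},\qquad m=\max\{\lceil400\log(2r)\rceil,\ \lceil2d/r\rceil\}.
\]
Then $r\ge r_0$ and $r^2\ge2d$, so $m\le r$. Moreover, $N=rm\ge2d$ and $m\le C(\log(2d)+d/k)$. The graphons of Lemma~\ref{lem:cube} have at most $4r\le\min\{k,Cd\}$ blocks.

Number the cells $1,\dots,N$. For $v$ in the unit sphere $S^d\subset\R^{d+1}$, the polynomial $p_v(t)=\sum_{i=0}^dv_it^i$ has at most $d$ zeros. Hence the $\lceil N/2\rceil$th largest of the numbers $|p_v(1)|,\dots,|p_v(N)|$ is positive. It is continuous in $v$, so it is at least some $\kappa>0$ on the whole sphere. Define $Y(v)_e=\clip(p_v(e)/\kappa)$. This map is continuous and odd, and at least $N/2$ entries of $Y(v)$ are $\pm1$. By Lemma~\ref{lem:cube},
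\[
\dcut(W_{Y(v)},W_{Y(-v)})\ge c/\sqrt m\qquad\text{for every }v\in S^d.
\]

The Borsuk--Ulam theorem says that a continuous map $S^d\to\R^d$ takes the same value at some pair of antipodal points. Applying it to $v\mapsto\Phi(W_{Y(v)})$ proves (a). For (b), apply it to $v\mapsto\E_{G\sim W_{Y(v)}}\Phi(G)$. This map is continuous because the probability of each graph is a polynomial in $Y$. The bound on $P_e$ follows from~\eqref{eq:shift} and the triangle inequality through the common mean. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:error}}

We show that there are fewer distinguishable output laws than well-separated graphons. Rescale so that $\epsres=1/2$, and put $L=2R\ge1$. The noise is then uniform on a unit cube, and the observation lies in a cube of volume $(1+L)^d=2^b$.

Round the embedding vector down to the grid of mesh $\eta/d$ that starts at the lowest corner of $[-R,R]^d$. This grid has at most $(1+dL/\eta)^d$ points. By~\eqref{eq:shift}, rounding changes the law of the observation by at most $\eta$ in total variation. The new law has density $p=\E q_z$, where $z$ is the rounded vector and $q_z$ is the indicator of the unit cube centered at $z$.

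Let $z_1,\dots,z_M$ be independent copies of $z$, where $M=\lceil2^b/\eta^2\rceil$, and put $\hat p=M^{-1}\sum_iq_{z_i}$. Then $\E\|\hat p-p\|_2^2\le1/M$. By the Cauchy--Schwarz inequality, $\E\|\hat p-p\|_1\le\sqrt{2^b/M}\le\eta$. So every output law is within total variation distance $2\eta$ of a law given by $M$ grid points. Since $d,L\le2^b$, the logarithm of the number of these laws is at most
\[
dM\log(1+dL/\eta)\le2\cdot2^{4b}/\eta^3.
\]

Apply Lemma~\ref{lem:cube} with $r=r_0+\lceil16\cdot2^{4b}/\eta^3\rceil$ and $m=\lceil400\log(2r)\rceil\le C(b+\log(1/\eta))$. A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. A greedy choice therefore gives at least $e^{N/8}$ sign matrices $Y$, any two of which differ in at least $N/4$ cells. They outnumber the approximating laws, so two of the graphons $W_Y$ have output laws within total variation distance $4\eta$. These two are at cut distance at least $c/\sqrt m$ and have $P_e\ge1/2-2\eta$. Replacing $\eta$ by $\eta/2$ finishes the proof. \hfill$\square$

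\subsection{Proof of Theorem~\ref{thm:continuous}}

We attach to each graphon a \emph{signature}, which is a point in a space of dimension $2^{O(\epsilon^{-2})}$, defined up to rotation. We show that it determines the graphon up to cut distance $\epsilon$ and is stable under perturbation and sampling. We then remove the rotation.

Let $\tau=\epsilon/12$ and $m=\lceil\tau^{-2}\rceil$. Fix a smooth function $\chi:\R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$, and put $f(\lambda)=\lambda\chi(\lambda/\tau)$. For bounded self-adjoint operators $T,T'$,
\begin{align}
\|T-f(T)\|_{op}\le2\tau,\qquad\|f(T)-f(T')\|_{op}\le C\|T-T'\|_{op}.
\label{eq:filter}
\end{align}
For the second inequality, write $f(\lambda)=\lambda-\tau h(\lambda/\tau)$, where $h(s)=s(1-\chi(s))$ is smooth and compactly supported. Then use $h(s)=\int e^{its}\hat h(t)\,dt$ and $\|e^{itT}-e^{itT'}\|_{op}\le|t|\,\|T-T'\|_{op}$. This gives the constant $1+\int|t\hat h(t)|\,dt$, which does not depend on $\tau$.

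Let $\lambda_i$ be the nonzero eigenvalues of $T_W$, with orthonormal eigenfunctions $\varphi_i$. Bessel's inequality applied to $W(x,\cdot)$ gives
\begin{align}
\sum_i\lambda_i^2\varphi_i(x)^2\le1\quad\text{for almost every }x,\qquad\sum_i\lambda_i^2\le1.
\label{eq:bessel}
\end{align}
Hence $F=f(T_W)$ has rank at most $m$. We identify $F$ with its kernel $\sum_if(\lambda_i)\varphi_i(x)\varphi_i(y)$.

A \emph{frame} for $W$ is a linear isometry $V:\R^{2m}\to L^2[0,1]$ whose range contains that of $F$. Given a frame and a uniform point $x$, define
\[
\Lambda=V^*FV,\qquad u(x)=V^*F(x,\cdot)\in\R^{2m},\qquad M_j=\E\,u(x)^{\otimes j}.
\]
By~\eqref{eq:bessel}, $\|\Lambda\|_2\le1$ and $\|u(x)\|_2\le1$. The signature is the tuple $(\Lambda,M_1,\dots,M_{5m})$ of symmetric tensors. It has norm at most $\sqrt{6m}$ and lies in a Euclidean space of dimension at most $4m^2+\binom{7m}{2m}\le2^{8m}$.

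The orthogonal group of $\R^{2m}$ acts isometrically on this space. The signature depends on $V$ only through the restriction of $V^*$ to the range of $F$, and this restriction is an isometry. So the signatures of $W$ in its various frames form exactly one orbit. Let $\dsig(W,W')$ be the Euclidean distance between the orbits of $W$ and $W'$. This is a pseudometric, and rearranging either graphon does not change it.

\begin{lemma}[Close signatures imply close graphons]
\label{lem:inverse}
If $\dsig(W,W')\le e^{-2m}$, then $\dcut(W,W')\le11\tau$.
\end{lemma}

\begin{proof}
Choose frames $V,V'$ that attain the distance. Let $Z$ be a standard Gaussian vector in $\R^{2m}$, independent of $x$. Let $p$ and $p'$ be the densities of $u(x)/\tau+Z$ and $u'(x)/\tau+Z$ with respect to the law of $Z$. For fixed vectors $a,a'$,
\[
\E\Big[e^{\langle a,Z\rangle-\|a\|_2^2/2}\,e^{\langle a',Z\rangle-\|a'\|_2^2/2}\Big]=e^{\langle a,a'\rangle}=\sum_{j\ge0}\frac{\langle a^{\otimes j},a'^{\otimes j}\rangle}{j!}.
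\]
Averaging this identity over the two mixtures gives
\[
\E(p(Z)-p'(Z))^2=\sum_{j\ge1}\frac{\|M_j-M'_j\|_2^2}{\tau^{2j}j!}\le e^{-4m}e^m+4\sum_{j>5m}\frac{m^j}{j!}\le5e^{-2m},
\]
because the last sum is at most $e^{-5m}\sum_j(em)^j/j!\le e^{-2m}$. The two mixtures are thus at total variation distance at most $\frac{\sqrt5}{2}e^{-m}\le1/m\le\tau^2$.

Couple the mixtures maximally, and draw $(x,Z)$ and $(x',Z')$ from their conditional laws given the two coupled vectors. Then $x,x'$ are uniform, $Z,Z'$ are standard Gaussian, and $u(x)-u'(x')=\tau(Z'-Z)$ except with probability at most $\tau^2$. For every unit vector $w$,
\begin{align}
\E\langle u(x)-u'(x'),w\rangle^2\le\tau^2\,\E\langle Z'-Z,w\rangle^2+4\tau^2\le8\tau^2.
\label{eq:direction}
\end{align}

Pull both graphons and both frames back to the probability space of $(x,x')$. This preserves $\Lambda$ and $\Lambda'$, and it commutes with $f$ because $f(0)=0$. The operator $U=FV=V\Lambda$ sends $w$ to the function $\langle u(x),w\rangle$, and likewise for $U'=V'\Lambda'$. So~\eqref{eq:direction} gives $\|U-U'\|_{op}\le3\tau$. Since $F=V\Lambda V^*$ and $F'=V'\Lambda'V'^*$,
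\[
F-F'=(U-U')V^*+V'(\Lambda'-\Lambda)V^*+V'(U-U')^*.
\]
Therefore $\|F-F'\|_{op}\le6\tau+e^{-2m}\le7\tau$. By~\eqref{eq:filter}, the operators of the two coupled graphons differ by at most $11\tau$ in operator norm. The cut norm is at most the operator norm, so the lemma follows.
\end{proof}

\begin{lemma}[Continuity of the signature]
\label{lem:continuity}
We have $\dsig(W,W')\le Cm^2\dcut(W,W')^{1/4}$.
\end{lemma}

\begin{proof}
The ranges of $F$ and $F'$ span a space of dimension at most $2m$, so there is a common frame. In it,
\[
\|\Lambda-\Lambda'\|_2^2=\E\|u(x)-u'(x)\|_2^2=\|F-F'\|_2^2\le2m\|F-F'\|_{op}^2.
\]
For vectors in the unit ball,
\begin{align}
\|u^{\otimes j}-u'^{\otimes j}\|_2\le j\|u-u'\|_2.
\label{eq:tensor}
\end{align}
Summing squares over $j\le5m$ gives $\dsig(W,W')\le Cm^2\|F-F'\|_{op}$. By~\eqref{eq:filter} and~\eqref{eq:cut2}, this is at most $Cm^2\|W-W'\|_{cut}^{1/4}$. Take the infimum over rearrangements of $W'$.
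\end{proof}

Samples can converge in cut distance as slowly as $1/\sqrt{\log n}$~\cite{KV}. Their signatures converge much faster.

\begin{lemma}[Signature of a sample]
\label{lem:sample}
For $G\sim W$, we have $\E\,\dsig(G,W)\le Cm^2n^{-1/12}$.
\end{lemma}

\begin{proof}
Put $\theta=n^{-1/6}$. If $\theta>\tau$, the claim follows from $\dsig\le2\sqrt{6m}$, so assume $\theta\le\tau$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $T_W$ with absolute value greater than $\theta$. Write $D=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ and $\varphi=(\varphi_1,\dots,\varphi_q)^T$. By~\eqref{eq:bessel}, $\|D\varphi(x)\|_2\le1$ and $\|\varphi(x)\|_2\le1/\theta$.

Define $S:\R^q\to L^2[0,1]$ by letting $Sa$ equal $\langle\varphi(x_i),a\rangle$ on the interval of vertex $i$. Then $S^*S=\frac1n\sum_i\varphi(x_i)\varphi(x_i)^T$ has mean $I$. The quantity $\zeta=\|S^*S-I\|_2$ satisfies $\E\zeta^2\le\theta^{-4}/n=\theta^2$. Write $S=J(S^*S)^{1/2}$, with $J$ an isometry. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$, we have $\|S-J\|_2\le\zeta$.

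Let $A$ be the adjacency matrix of $G$. The operator $T_G-SDS^*$ has the step kernel with entries $E_{ij}=A_{ij}-\varphi(x_i)^TD\varphi(x_j)$, and $|E_{ij}|\le2/\theta$. For four distinct indices, conditional independence of the edges gives
\[
\E[E_{i_1i_2}E_{i_2i_3}E_{i_3i_4}E_{i_4i_1}]=\sum_{|\lambda_i|\le\theta}\lambda_i^4\le\theta^2.
\]
At most $6n^3$ quadruples have a repeated index. Hence
\[
\E\|T_G-SDS^*\|_{op}^4\le n^{-4}\,\E\operatorname{tr}E^4\le\theta^2+96\theta^{-4}/n=97\theta^2.
\]
Also $\|SDS^*-JDJ^*\|_{op}\le2\zeta+\zeta^2$. Thus $\E\|T_G-JDJ^*\|_{op}\le C\sqrt\theta$. The operators $F_G=f(T_G)$ and $\tilde F=f(JDJ^*)=Jf(D)J^*$ each have rank at most $m$, so~\eqref{eq:filter} gives
\begin{align}
\E\|F_G-\tilde F\|_2\le C\sqrt{m\theta}.
\label{eq:FG}
\end{align}

Choose a frame $V$ for $G$ whose range also contains that of $\tilde F$, and let $\Lambda_G$ and $u_G$ be the associated matrix and node vectors. The map $V^*J$ is isometric on the range of $f(D)$. Since $\theta\le\tau$, we have $F(x,y)=\varphi(x)^Tf(D)\varphi(y)$. So there is a frame for $W$ that sends $V^*Ja$ to $\langle\varphi(\cdot),a\rangle$ for all $a$ in the range of $f(D)$. In that frame,
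\[
\Lambda=V^*\tilde FV,\qquad u(x)=V^*Jf(D)\varphi(x).
\]
Thus $\|\Lambda_G-\Lambda\|_2\le\|F_G-\tilde F\|_2$. The row of the kernel of $Sf(D)J^*$ at vertex $i$ is the function $Jf(D)\varphi(x_i)$. Therefore
\[
\Big(\frac1n\sum_i\|u_G(i)-u(x_i)\|_2^2\Big)^{1/2}\le\|F_G-Sf(D)J^*\|_2\le\|F_G-\tilde F\|_2+\zeta.
\]
Finally, the norm of $\frac1n\sum_iu(x_i)^{\otimes j}-\int u^{\otimes j}$ does not change if $u$ is replaced by the nonrandom function $f(D)\varphi$, because the two differ by an isometry. Its mean square is therefore at most $1/n$. Combining these bounds with~\eqref{eq:tensor} and~\eqref{eq:FG},
\[
\E\,\dsig(G,W)\le Cm^{3/2}(\sqrt{m\theta}+\theta)+\sqrt{5m/n}\le Cm^2n^{-1/12}.\qedhere
\]
\end{proof}

To turn orbits into vectors, we use Matou\v sek's form of Bourgain's embedding theorem~\cite[Section 15.7]{Matousek}. It says that a metric space with at most $e^\ell$ points, $\ell\ge1$, has a $1$-Lipschitz map into $(\R^{d'},\|\cdot\|_\infty)$, with $d'\le C\ell^2$, that shrinks no distance by a factor greater than $C\ell$.

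Let $\kappa=e^{-C_2m}$, where $C_2$ is a large absolute constant, and take a maximal $\kappa$-separated set in $(\Wsp,\dsig)$. Signatures of its members are $\kappa$-separated points in a ball of radius $\sqrt{6m}$ and dimension at most $2^{8m}$. Comparing volumes shows that there are at most $e^\ell$ of them, where $\ell=2^{8m}(C_2+2)m$. Embed this set, and extend each coordinate to a $1$-Lipschitz function on $(\Wsp,\dsig)$ by McShane's theorem. Call the resulting map $\Psi$.

If $\dcut(W_0,W_1)\ge\epsilon>11\tau$, then $\dsig(W_0,W_1)>e^{-2m}$ by Lemma~\ref{lem:inverse}. Each graphon is within $\kappa$ of the separated set, so
\[
\|\Psi(W_0)-\Psi(W_1)\|_\infty\ge\frac{e^{-2m}-2\kappa}{C\ell}-2\kappa\ge\kappa.
\]
The last inequality holds for every $m\ge1$ once $C_2$ is large enough, since $\ell\le(C_2+2)e^{7m}$.

Put $\Phi=(\Psi-\Psi(0))/(2\sqrt{6m})$, where $0$ is the zero graphon. Its coordinates lie in $[-1,1]$, and it is continuous by Lemma~\ref{lem:continuity}. For large $C_1$ it has at most $\Gamma$ coordinates, which we pad with zeros, and it satisfies~\eqref{eq:margin}. Lemma~\ref{lem:sample} gives~\eqref{eq:sampling}.

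For the last assertion, choose the hypothesis whose vector $\Phi(W_0)$ or $\Phi(W_1)$ is nearer to $H$ in $\|\cdot\|_\infty$. This test can fail only if $\|\Phi(G)-\Phi(W_B)\|_\infty\ge1/(4\Gamma)$. By Markov's inequality, that event has probability at most $4\Gamma^2n^{-1/12}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bits}}

We round the representation $\Phi$ of Theorem~\ref{thm:continuous} and output a fingerprint of the result. Choose a prime $p$ between $4\Gamma/\eta$ and $10\Gamma/\eta$. Draw $s$ and $a$ independently and uniformly from $\{0,\dots,p-1\}$. For a graph or graphon $W$, define
\[
z_i(W)=\lfloor\Gamma\Phi_i(W)+s/p\rfloor,\qquad h(W)=\sum_{i=1}^\Gamma z_i(W)a^{i-1}\bmod p.
\]
The representation encodes the triple $(s,a,h(G))$.

To see that the triple fits, let $L=R/\epsres\ge1$. The cube $[-R,R]^d$ contains a grid of spacing $2\epsres$ with $(\lfloor L\rfloor+1)^d\ge(1+L)^{d/2}=2^{b/2}$ points. A grid point is almost surely determined by its perturbation. The hypothesis on $b$ gives $2^{b/2}\ge p^3$, so each triple can have its own grid point.

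The test decodes the triple, computes $h(W_0)$, and answers $0$ exactly when $h(G)=h(W_0)$. It is correct unless one of the following three events occurs.

The first is $h(W_0)=h(W_1)$. By~\eqref{eq:margin}, $z(W_0)\ne z(W_1)$ for every $s$. Their entries differ by at most $2\Gamma<p$, so the vectors also differ modulo $p$. A nonzero polynomial of degree less than $\Gamma$ has fewer than $\Gamma$ roots, so this event has probability at most $\Gamma/p$.

The second is that some $\Gamma\Phi_i(W_B)+s/p$ is at distance less than $1/(2p)$ from an integer. For each $i$ this holds for at most one $s$, so the probability is again at most $\Gamma/p$.

The third is $\Gamma\|\Phi(G)-\Phi(W_B)\|_\infty\ge1/(2p)$. By~\eqref{eq:sampling}, it has probability at most $2p\Gamma^2n^{-1/12}$. Outside the second and third events, $z(G)=z(W_B)$.

The total error probability is at most $\eta/2+2p\Gamma^2n^{-1/12}$, which is at most $\eta$ when $n\ge(\Gamma/\eta)^C$. \hfill$\square$

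\subsection{Proof of Theorem~\ref{thm:sbm}}

The lower bound is Theorem~\ref{thm:exceptional}(a). Theorem~\ref{thm:continuous} and the trivial bound $\omega\le1$ give $\omega(d,k)\le C/\sqrt{\log(2d)}$. For the upper bound it therefore suffices to show that $\omega(d,k)\le C\sqrt{k/d}$ for finite $k$, and we may assume $d\ge7k$.

We use two classical results~\cite{HW}. The topological dimension of a compact metric space is at most its Hausdorff dimension (Szpilrajn). A compact metric space of topological dimension at most $q$ embeds homeomorphically in $\R^{2q+1}$ (Menger--N\"obeling). Together they show that any Lipschitz image of a compact subset of $\R^q$ embeds in $\R^{2q+1}$.

Take $m=\lfloor d/(7k)\rfloor$, and define the filter $f$ as before, now with $\tau=m^{-1/2}$. Let $W\in\Wsp_k$, with its blocks arranged as consecutive intervals. The kernel $F=f(T_W)$ is a sum of at most $m$ terms $f(\lambda_i)\varphi_i(x)\varphi_i(y)$. In each of them, $|f(\lambda_i)|\le1$, and $\varphi_i$ is constant on the blocks and bounded by $1/\tau$. So $F$ is specified by the block lengths, $m$ numbers in $[-1,1]$, and $km$ numbers in $[-1/\tau,1/\tau]$.

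These are at most $3km$ parameters, ranging over a compact set. The map from parameters to kernels is Lipschitz in $L^1$, hence also in cut distance. After kernels at cut distance zero are identified, its image therefore has a continuous injection $\iota$ into $\R^{6km+1}\subseteq\R^d$.

By~\eqref{eq:cut1}, \eqref{eq:cut2} and~\eqref{eq:filter}, we have $\dcut(F,F')\le C\dcut(W,W')^{1/4}$. Thus $\Phi(W)=\iota(F)$ is well defined and continuous on $\Wsp_k$. It extends continuously to $\Wsp$ by Tietze's theorem. If $W_0,W_1\in\Wsp_k$ form a $\Phi$-exceptional pair, then $\dcut(F_0,F_1)=0$, and~\eqref{eq:filter} gives
\[
\dcut(W_0,W_1)\le4\tau\le C\sqrt{k/d}.
\]

Finally, $\Wsp_k$ is itself a Lipschitz image of a compact set with $k-1+k(k+1)/2$ parameters. It therefore embeds in $\R^{k^2+3k-1}$, and extending this embedding to $\Wsp$ gives $\omega(d,k)=0$ for $d\ge k^2+3k$. \hfill$\square$

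\section{Conclusions and future work}

Every continuous representation of finite dimension has exceptional pairs, and the best possible bound on their cut distance is of order $1/\sqrt{\log d}$. The pairs at constant distance found in~\cite{MBH} for $d=n$ are therefore caused by the architecture: by Remark~\ref{rem:regime}, a vector of the same length, scale and resolution can separate all pairs at distance $C/\sqrt{\log n}$. If the output may remain random, the optimal distance is instead of order $1/\sqrt b$ for large samples.

Our upper bounds concern the size of the output. They do not use the recursion~\eqref{eq:gcn}, and we make no claim that the readout can be computed efficiently as a function of $1/\epsilon$. It would be useful to attain the same rates with a practical architecture. For block models, we have not determined how $\omega(d,k)$ falls from order $k^{-1/2}$ to zero between $d=ck^2$ and $d=k^2+3k$. We also do not know whether Theorem~\ref{thm:bits} can hold with a number of vertices that is polynomial in $1/\epsilon$.

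\begin{thebibliography}{99}

\bibitem{MBH} A.~Magner, M.~Baranwal, and A.~O. Hero III, ``Fundamental limits of deep graph convolutional networks,'' arXiv:1910.12954.

\bibitem{KW} T.~N. Kipf and M.~Welling, ``Semi-supervised classification with graph convolutional networks,'' in \emph{ICLR}, 2017.

\bibitem{KBV} N.~Keriven, A.~Bietti, and S.~Vaiter, ``On the universality of graph neural networks on large random graphs,'' in \emph{NeurIPS}, 2021.

\bibitem{Boker} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar, and C.~Morris, ``Fine-grained expressivity of graph neural networks,'' in \emph{NeurIPS}, 2023.

\bibitem{HJ} D.~Herbst and S.~Jegelka, ``Higher-order graphon neural networks: Approximation and cut distance,'' in \emph{ICLR}, 2025.

\bibitem{Dan} S.~Dan, ``Two-sample testing for random graphs without vertex correspondence,'' arXiv:2610.07503.

\bibitem{DG} N.~Dym and S.~J. Gortler, ``Low dimensional invariant embeddings for universal geometric learning,'' arXiv:2205.02956.

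\bibitem{DHM} R.~DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, 1989.

\bibitem{Wagstaff} E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne, and I.~Posner, ``Universal approximation of functions on sets,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{BCLSV} C.~Borgs, J.~T. Chayes, L.~Lov\'asz, V.~T. S\'os, and K.~Vesztergombi, ``Convergent sequences of dense graphs I,'' \emph{Adv. Math.}, vol.~219, 2008.

\bibitem{Lovasz} L.~Lov\'asz, \emph{Large Networks and Graph Limits}. AMS, 2012.

\bibitem{FK} A.~Frieze and R.~Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, 1999.

\bibitem{CF} D.~Conlon and J.~Fox, ``Bounds for graph regularity and removal lemmas,'' \emph{Geom. Funct. Anal.}, vol.~22, 2012.

\bibitem{KV} O.~Klopp and N.~Verzelen, ``Optimal graphon estimation in cut distance,'' \emph{Probab. Theory Related Fields}, vol.~174, 2019.

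\bibitem{Szegedy} B.~Szegedy, ``Limits of kernel operators and the spectral regularity lemma,'' \emph{European J. Combin.}, vol.~32, 2011.

\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet, ``Optimal rates of estimation for multi-reference alignment,'' arXiv:1702.08546.

\bibitem{WY} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, 2020.

\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{KN} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{SZ} M.~Saks and S.~Zhou, ``$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$,'' \emph{J. Comput. System Sci.}, vol.~58, 1999.

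\bibitem{Janson} S.~Janson, \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. NYJM Monographs, vol.~4, 2013.

\bibitem{Matousek} J.~Matou\v sek, \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{HW} W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}. Princeton University Press, 1941.

\end{thebibliography}

\end{document}
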